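# A short proof of the level-set characterization of state constrained reachable sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bokanowski, Forcadel, and Zidani characterized the capture basins of a state constrained control system, without any controllability assumption, through the unique continuous viscosity solution of an obstacle problem. We give a short, self-contained proof under their hypotheses: bounded Lipschitz dynamics, Lipschitz level-set functions, and, for the identification of the capture basins, convex velocity sets. The simplification lies in the uniqueness argument. Because the Hamiltonian is positively homogeneous, one can minimize the reciprocal of the gap between a subsolution and a supersolution, plus one explicit weight. This requires no growth condition on the solutions, no localization, and no passage to the limit in the viscosity inequalities.

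**Key words.** Hamilton–Jacobi–Bellman equations, obstacle problem, comparison principle, level-set method, capture basin, state constraints

**AMS subject classifications.** 93B03, 49L25, 35F21, 35B51

## 1. Introduction

This paper gives a simpler proof of the main results of Bokanowski, Forcadel, and Zidani [4]. They concern the system

$$\dot y(s)=f(y(s),\alpha(s))\quad\text{for a.e. } s\ge0,\qquad y(0)=x,\tag{1.1}$$

where $f$ is bounded, continuous, and Lipschitz in the state, and the measurable control $\alpha$ takes values in a compact set $A$. Write $y_x^\alpha$ for the solution. Given a closed target $\mathcal C$ and a closed constraint set $\mathcal K$, one wants to find the capture basin

$$\operatorname{Cap}_{\mathcal C}(t):=\{x:\ \exists\alpha,\ y_x^\alpha(t)\in\mathcal C\text{ and }y_x^\alpha([0,t])\subset\mathcal K\}.$$

The method of [4] is to choose Lipschitz functions $\vartheta_0$ and $g$ such that

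$$\mathcal C=\{\vartheta_0\le0\},\qquad \mathcal K=\{g\le0\},\tag{1.2}$$

and to study the unconstrained problem

$$\vartheta(x,t):=\inf_\alpha J(x,t,\alpha),\qquad J(x,t,\alpha):=\max\Big(\vartheta_0(y_x^\alpha(t)),\ \max_{\theta\in[0,t]}g(y_x^\alpha(\theta))\Big).\tag{1.3}$$

The function $\vartheta$ is the unique continuous viscosity solution of an obstacle problem. When the sets $f(x,A)$ are convex, $\{\vartheta(\cdot,t)\le0\}$ is the capture basin.

The substantial part of this statement is uniqueness, since it puts no restriction on the growth of the competing solutions. In [4] the dynamic programming principle is taken from Barron and Ishii [3], and the comparison principle is quoted as classical. The extensions to games by Margellos and Lygeros [13] and by Fisac et al. [9] also quote uniqueness. Comparison without growth conditions is usually obtained by Ishii's localization to a cone of dependence [12], presented in simplified form in [2, Chapter III]. For obstacle problems, see Altarovici, Bokanowski, and Zidani [1] and, more recently, Hirsch, Sharpless, Lee, and Herbert [11, Theorem 2].

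We replace that argument by the minimization of one function. For a subsolution $v$, a supersolution $w$, and points $z=(x,t)$, $z'=(x',t')$, it is

$$\Psi(z,z'):=\frac1{\big(v(z)-w(z')\big)^+}+e^{2Lt}\big(1+|x|^2+k|z-z'|^2\big),\tag{1.4}$$

where $L$ bounds $f$ and its Lipschitz constant. Both terms are nonnegative, so $\Psi$ is coercive however fast $v$ and $w$ grow. Taking the reciprocal only multiplies the gradients of the test functions by a positive number, and the equation is insensitive to such a factor. The contradiction then takes one line, at one fixed value of $k$.

This is the new step. The verification that $\vartheta$ solves the equation is the classical dynamic programming argument in condensed form, and the existence of optimal controls is due to Filippov [8]. Both are proved below, so that nothing from [4] or from viscosity solution theory is assumed.

Section 2 states the results and compares the method with earlier ones. Section 3 contains the proofs. Section 4 records two extensions.

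**Notation.** We use the Euclidean norm; another norm would only change the constants. We set $Q:=\mathbb R^d\times[0,\infty)$, $r^+:=\max(r,0)$, and $1/0:=+\infty$. The spatial gradient is $\nabla\phi$, and $D\phi:=(\nabla\phi,\partial_t\phi)$. Upper and lower semicontinuous are abbreviated usc and lsc.

## 2. Main results

Let $A\subset\mathbb R^m$ be nonempty and compact, and let $f:\mathbb R^d\times A\to\mathbb R^d$ be continuous. Controls are measurable maps $\alpha:(0,\infty)\to A$. The assumptions are those of [4].

**(H1)** There is $L>0$ such that $|f(x,a)|\le L$ and $|f(x,a)-f(x',a)|\le L|x-x'|$ for all $x,x',a$.

**(H2)** The set $f(x,A)$ is convex for every $x$.

The constrained value function and the minimal time are

$$u(x,t):=\inf\{\vartheta_0(y_x^\alpha(t)):\ y_x^\alpha([0,t])\subset\mathcal K\},\qquad \mathcal T(x):=\inf\{t\ge0:\ x\in\operatorname{Cap}_{\mathcal C}(t)\},$$

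with $\inf\emptyset=+\infty$.

**Theorem 1** (capture basins). *Assume (H1)–(H2), and let $\vartheta_0,g$ be Lipschitz functions satisfying (1.2). For every $t\ge0$:*

(i) $\operatorname{Cap}_{\mathcal C}(t)=\{x:u(x,t)\le0\}=\{x:\vartheta(x,t)\le0\}$.

(ii) *If $\vartheta(x,t)<0$, then $u(x,t)<0$, and some trajectory from $x$ is in $\mathcal C$ at time $t$ and stays in the interior of $\mathcal K$ on $[0,t]$.*

**Proposition 1.** *Under the same assumptions, $\mathcal T(x)=\inf\{t\ge0:\vartheta(x,t)\le0\}$, and $\mathcal T$ is lsc.*

The main theorem involves the Hamiltonian

$$H(x,p):=\max_{a\in A}\big(-f(x,a)\cdot p\big).$$

**Theorem 2.** *Assume (H1), and let $\vartheta_0,g$ be Lipschitz. Then $\vartheta$ is the unique continuous viscosity solution (Definition 1 below) of*

$$\min\big(\partial_t\vartheta+H(x,\nabla\vartheta),\ \vartheta-g(x)\big)=0,\qquad x\in\mathbb R^d,\ t>0,\tag{2.1a}$$

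$$\vartheta(x,0)=\max(\vartheta_0(x),g(x)),\qquad x\in\mathbb R^d.\tag{2.1b}$$

*Moreover, $v\le\vartheta\le w$ for every usc subsolution $v$ and every lsc supersolution $w$, whatever their growth.*

*Remark 1.* Uniqueness uses only two properties of $H$, both immediate from its definition and (H1):

$$H(x,cp)=cH(x,p)\quad\text{for } c>0,\tag{2.2}$$

$$H(x',p)-H(x,p+q)\le L\big(|x-x'|\,|p|+|q|\big).\tag{2.3}$$

### 2.1. Some comments

We recall the closest arguments and say what is borrowed from them.

**Approach 1.** The usual comparison proof [6, 2] maximizes $v(z)-w(z')-k|z-z'|^2$, with small correction terms that ensure compactness and a strict inequality. One then shows that $k|z-z'|^2\to0$ at the maximum points, and passes to the limit in the viscosity inequalities. For solutions of arbitrary growth, one also constructs a cutoff adapted to a cone [12, 2, 11].

We keep the doubling of variables, but the small parameters, the lemma on the vanishing of the penalty, and the cutoff all disappear. The price is the homogeneity (2.2), which those proofs do not need and which holds for every Hamiltonian of the form above.

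**Approach 2.** Quincampoix and Serea [15] study costs of this kind through viability theory. No viability or invariance theorem is needed here.

**Approach 3.** Nonadditive penalizations are not new: the original paper of Crandall and Lions [7] works with products of a cutoff and a difference of functions. The insensitivity of homogeneous equations to increasing changes of the unknown is basic to the level-set method [5]. Exponential weights in time are standard, and appear for instance in avoidance principles [10]. The function (1.4) draws on these ideas. We do not know of an earlier use of it.

## 3. Proofs of the main results

Lemma 1 is needed only for Theorem 1. The proof of Theorem 2 depends only on Lemma 2 and Proposition 2.

**Lemma 1** (Filippov [8]). *Assume (H1)–(H2), with $\vartheta_0,g$ continuous. Then the infimum in (1.3) is attained.*

*Proof.* The trajectories $y_n$ of a minimizing sequence are $L$-Lipschitz, so a subsequence converges uniformly on $[0,t]$ to a Lipschitz curve $y$. For every $p\in\mathbb R^d$ and $0\le\theta<\theta+h\le t$,

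$$-p\cdot\big(y_n(\theta+h)-y_n(\theta)\big)\le\int_\theta^{\theta+h}H(y_n(s),p)\,ds.$$

Let $n\to\infty$, divide by $h$, and let $h\to0$. Wherever $y$ is differentiable, we get $-p\cdot\dot y(\theta)\le H(y(\theta),p)$ for all $p$. Hence $\dot y(\theta)$ lies in the compact convex set $f(y(\theta),A)$.

We select a measurable control as in [14]. Restricting a Peano curve gives a continuous map $\pi$ from a compact set $I\subset\mathbb R$ onto $A$. For a.e. $\theta$, let $r(\theta)$ be the least $r\in I$ with $f(y(\theta),\pi(r))=\dot y(\theta)$. For $c\ge\min I$,

$$r(\theta)\le c\iff\min_{r\in I,\ r\le c}|f(y(\theta),\pi(r))-\dot y(\theta)|=0.$$

This minimum is a continuous function of $(y(\theta),\dot y(\theta))$, so $r$ is measurable. The control $\alpha:=\pi\circ r$, extended by a constant, generates $y$. By uniform convergence, $J(x,t,\alpha)=\vartheta(x,t)$. ∎

*Proof of Theorem 1.* (i) If $x\in\operatorname{Cap}_{\mathcal C}(t)$, then $u(x,t)\le0$. Along a trajectory that stays in $\mathcal K$ we have $J\le\vartheta_0(y_x^\alpha(t))^+$, so $u(x,t)\le0$ implies $\vartheta(x,t)\le0$. Finally, if $\vartheta(x,t)\le0$, Lemma 1 gives a control with $J\le0$, and (1.2) shows that $x\in\operatorname{Cap}_{\mathcal C}(t)$.

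(ii) Take a control with $J<0$. Its trajectory ends in $\{\vartheta_0<0\}$ and stays in $\{g<0\}$, which is an open subset of $\mathcal K$. ∎

From now on, $M$ is a common Lipschitz constant of $\vartheta_0$ and $g$. For $0<h\le t$, set

$$S_h\phi(x,t):=\inf_\alpha\phi\big(y_x^\alpha(h),t-h\big).$$

**Lemma 2.** *Assume (H1), with $\vartheta_0,g$ Lipschitz. Then $\vartheta\ge g$, (2.1b) holds, and $\vartheta$ is Lipschitz on $\mathbb R^d\times[0,T]$ for every $T$. For $0<h\le t$,*

$$S_h\vartheta(x,t)\le\vartheta(x,t)\le\max\big(g(x)+MLh,\ S_h\vartheta(x,t)\big).\tag{3.1}$$

*Proof.* The first two claims follow directly from (1.3). For $t,t'\le T$ and $\sigma\in[0,1]$, Gronwall's lemma gives

$$|y_x^\alpha(\sigma t)-y_{x'}^\alpha(\sigma t')|\le e^{LT}|x-x'|+L|t-t'|.$$

So $J(\cdot,\cdot,\alpha)$ is Lipschitz on $\mathbb R^d\times[0,T]$, uniformly in $\alpha$, and the same holds for $\vartheta$. Next,

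$$J(x,t,\alpha)=\max\Big(\max_{\theta\in[0,h]}g(y_x^\alpha(\theta)),\ J\big(y_x^\alpha(h),t-h,\alpha(h+\cdot)\big)\Big),$$

and the first entry is at most $g(x)+MLh$. The parts of $\alpha$ before and after $h$ can be chosen independently. Taking the infimum over the later part and then over the earlier part gives (3.1). ∎

*Proof of Proposition 1.* The formula is Theorem 1(i). Suppose $x_n\to x$ and $\mathcal T(x_n)\to\ell<\infty$. Choose $t_n\to\ell$ with $\vartheta(x_n,t_n)\le0$. By continuity $\vartheta(x,\ell)\le0$, so $\mathcal T(x)\le\ell$. ∎

**Definition 1** (viscosity solution). A usc function $v:Q\to\mathbb R$ is a *subsolution* of (2.1) if $v(\cdot,0)\le\max(\vartheta_0,g)$ and

$$\min\big(\partial_t\phi(z)+H(x,\nabla\phi(z)),\ v(z)-g(x)\big)\le0$$

whenever $\phi$ is $C^1$ near $z=(x,t)$, $t>0$, and $v-\phi$ has a local maximum at $z$. An lsc *supersolution* is defined by reversing both inequalities and using local minima. A *solution* is a continuous function that is both.

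*Remark 2.* Using global extrema and $\phi\in C^1(Q)$ gives the same notion. Indeed, a usc function has a $C^1$ majorant $\psi$ on $Q$, by a partition of unity. If $\phi$ touches $v$ locally from above at $z$, then $\chi\phi+(1-\chi)\psi$ does so globally, for a cutoff $0\le\chi\le1$ with small support and equal to $1$ near $z$. Supersolutions are treated symmetrically.

In [4, Definition 2] the initial inequalities are written with $\vartheta_0$, which agrees with (2.1b) under the normalization $\vartheta_0\ge g$ of [4, Remark 6]. We do not need that normalization.

**Proposition 2** (comparison). *Let $H$ satisfy (2.2)–(2.3) with $L>0$, and let $g$ be continuous. If $v$ is a subsolution and $w$ a supersolution of (2.1), then $v\le w$ on $Q$.*

*Proof.* Suppose that $v(z_0)>w(z_0)$. For integers $k\ge1$, define on $Q\times Q$

$$N:=1+|x|^2+k|z-z'|^2,\qquad W:=e^{2Lt}N,\qquad \Psi:=\frac1{(v(z)-w(z'))^+}+W.$$

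The number $R:=\Psi(z_0,z_0)$ is finite and independent of $k$.

*Step 1. Choice of a minimum point.* The function $\Psi$ is lsc, and on $\{\Psi\le R\}$ we have

$$v(z)-w(z')\ge1/R,\qquad |z-z'|^2\le R/k,\qquad e^{2Lt}(1+|x|^2)\le R.\tag{3.2}$$

So this set is compact, and $\Psi$ attains its minimum $\mu\le R$ at some $(z_k,z_k')$. By (3.2), a subsequence of these pairs converges to a point $(z_*,z_*)$, and $v(z_*)-w(z_*)\ge1/R$ by semicontinuity. The initial inequalities force $z_*$ to have positive time coordinate. We can therefore fix one $k$ whose minimum point, now written $(z,z')$, satisfies

$$t>0,\qquad t'>0,\qquad |g(x)-g(x')|<1/R.\tag{3.3}$$

*Step 2. The contradiction.* Near $(z,z')$ we have $W<\mu$, so the inequality $\Psi\ge\mu$ gives

$$v(\zeta)-w(\zeta')\le\frac1{\mu-W(\zeta,\zeta')},\qquad\text{with equality at }(\zeta,\zeta')=(z,z').$$

Thus $\phi:=1/(\mu-W(\cdot,z'))$ is a test function for $v$ at $z$, and $\psi:=-1/(\mu-W(z,\cdot))$ is one for $w$ at $z'$. With $(p,\tau):=2k(z-z')$ and $c:=e^{2Lt}/(\mu-W(z,z'))^2>0$, their gradients are

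$$D\phi(z)=c\,(p+2x,\ \tau+2LN),\qquad D\psi(z')=c\,(p,\ \tau).$$

By (2.2), the supersolution inequality says that

$$\tau+H(x',p)\ge0\qquad\text{and}\qquad w(z')\ge g(x').$$

Then (3.2) and (3.3) give $v(z)\ge g(x')+1/R>g(x)$. So the subsolution inequality, again with (2.2), says that

$$\tau+2LN+H(x,p+2x)\le0.$$

Subtracting and using (2.3), we obtain

$$2LN\le H(x',p)-H(x,p+2x)\le2L\big(k|x-x'|^2+|x|\big)<2LN,\tag{3.4}$$

because $|x|<1+|x|^2$. This is a contradiction. ∎

*Proof of Theorem 2.* By Lemma 2, $\vartheta$ is continuous and satisfies (2.1b). Let $\phi$ be $C^1$ near $z=(x,t)$, with $t>0$ and $\phi(z)=\vartheta(z)$. By (H1) and Taylor's formula, uniformly in $\alpha$,

$$\phi(y_x^\alpha(h),t-h)=\phi(z)-h\,\partial_t\phi(z)+\int_0^hf(x,\alpha(s))\cdot\nabla\phi(z)\,ds+o(h).$$

The least value of the integral is $-hH(x,\nabla\phi(z))$, attained by a constant control. Hence

$$\phi(z)-S_h\phi(z)=h\big(\partial_t\phi(z)+H(x,\nabla\phi(z))\big)+o(h).\tag{3.5}$$

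If $\phi\le\vartheta$ near $z$, the first inequality in (3.1) gives $\phi(z)\ge S_h\vartheta(z)\ge S_h\phi(z)$ for small $h$. Together with (3.5) and $\vartheta\ge g$, this shows that $\vartheta$ is a supersolution.

If $\phi\ge\vartheta$ near $z$, there is nothing to check when $\vartheta(z)=g(x)$. Otherwise $\vartheta(z)>g(x)+MLh$ for small $h$, and the second inequality in (3.1) gives $\phi(z)\le S_h\vartheta(z)\le S_h\phi(z)$. By (3.5), $\vartheta$ is a subsolution.

Proposition 2 now gives $v\le\vartheta\le w$ for every subsolution $v$ and supersolution $w$. In particular, $\vartheta$ is the only solution. ∎

## 4. Extensions

*Remark 3* (unbounded dynamics, continuous data). Theorem 2 remains true if the bound $|f|\le L$ is dropped from (H1) and $\vartheta_0,g$ are only continuous.

Indeed, after enlarging $L$ we have $|f(x,a)|\le L(1+|x|)$, so (2.3) holds with $(1+|x|)|q|$ in place of $|q|$. Taking $W=e^{3Lt}N$ turns (3.4) into

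$$3LN\le2L\big(k|x-x'|^2+|x|+|x|^2\big)<3LN.$$

On bounded time intervals, trajectories from a bounded set stay in a bounded set, where $f$ is bounded and $\vartheta_0,g$ are uniformly continuous. The proof of Lemma 2 then gives the continuity of $\vartheta$, and gives (3.1) with $o(1)$ in place of $MLh$. Formula (3.5) is unchanged.

*Remark 4* (time-dependent constraints, games). The proof of Proposition 2 applies unchanged to a continuous obstacle $g(x,t)$. It also uses no convexity of $H$. If $f(x,a,b)$ satisfies (H1) uniformly in a second control $b$ from a compact set, then both the max-min and the min-max of $-f(x,a,b)\cdot p$ satisfy (2.2)–(2.3). Proposition 2 therefore also gives uniqueness for the equations in [4, Theorems 4 and 6]. We make no claim here about the other assertions of those theorems.
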